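\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[numbers,compress]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\mathbb{L}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rf}{\mathrm{ref}}
\newcommand{\hV}{\widehat{V}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\hP}{\widehat{\mathbb{P}}}
\newcommand{\hpi}{\widehat{\pi}}
\newcommand{\hsig}{\widehat{\sigma}}
\newcommand{\pevi}{\textsc{PEVI-Adv}}
\newcommand{\viqp}{\textsc{VI-QP}}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Sharp Offline Reinforcement Learning:\\
A Short Proof via Exponential Bellman Inequalities}
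\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xie, Jiang, Wang, Xiong and Bai (2021) showed that
$\widetilde O(H^3SC^\star/\eps^2+H^{5.5}SC^\star/\eps)$ offline episodes suffice
to learn an $\eps$-optimal policy, together with accurate value estimates, in a
Markov decision process with $S$ states, horizon $H$ and single-policy
concentrability $C^\star$. Their proof and its successors reach the cubic
dependence on $H$ by estimating variances and adding them up along the optimal
policy. We give a proof in which no variance appears. For value iteration with a
penalty proportional to the inverse sample count, Chernoff's bound yields two
Bellman inequalities for exponentials of the value estimate. We iterate them and
apply Hoeffding's lemma to the total return. This shows that
$220H^3SC^\star\log(4HSA/\delta)/\eps^2$ episodes suffice for every
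$\eps\in(0,H]$, where $A$ is the number of actions and $\delta$ is the failure
probability. We then apply the same comparison lemma to the unmodified algorithm
of Xie et al. This proves their theorem as stated, with $H^{5.5}$ lowered to $H^4$.
\end{abstract}

\section{Introduction}

In offline reinforcement learning (RL), a learner receives episodes generated by
a reference policy $\mu$ and must find a good policy from them alone. A basic
question is how many episodes this takes when $\mu$ is only known to cover one
optimal policy, with density ratio at most $C^\star$. The main theorem of
\citet[Theorem 2]{xie} answers it for tabular episodic problems. Their algorithm
\pevi{} needs
\begin{equation}\label{eq:rate}
\widetilde O\big(H^3SC^\star/\eps^2+H^{5.5}SC^\star/\eps\big)
\end{equation}
episodes, and the leading term is minimax optimal for $C^\star\ge2$.

The difficulty lies in the exponent of $H$. The simplest proof of this rate that
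we know is by \citet{li}, who use a simpler algorithm and also remove the second
term. Their argument still requires a variance analysis. The penalty depends on
the variance of the value estimate, this variance is bounded through the
estimation error, and the error is bounded through the penalty. It is natural to
ask:
\begin{quote}
\emph{Can the sharp offline rate be proved without analyzing variances?}
\end{quote}

We show that it can. Our results are the following.
\begin{itemize}[leftmargin=1.5pc]
\item We obtain both conclusions of the theorem of \citet{xie}, under the same
assumption and from the same data, with $220H^3SC^\star\log(4HSA/\delta)/\eps^2$
episodes (Section~\ref{sec:main}). The algorithm is value iteration with an
inverse-count penalty. The only probabilistic inequalities in the proof are
Markov's inequality, the union bound and Hoeffding's lemma.
\item The original theorem names a particular algorithm, so we also prove it for
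\pevi{} itself (Section~\ref{sec:pevi}). The same comparison lemma gives a short
argument, and improves the second term of \eqref{eq:rate} to $H^4SC^\star/\eps$.
\end{itemize}

\subsection{Related work}

\paragraph{Offline RL under single-policy concentrability}
Pessimistic value iteration was analyzed by \citet{jin} and
\citet{rashidinejad}. The rate \eqref{eq:rate} was obtained by combining it with
Bernstein penalties, the total variance argument \citep{azar} and the
reference-advantage decomposition \citep{zhangadv}. \citet{yin} prove an
instance-dependent bound whose lower-order term involves the smallest positive
visitation probability of $\mu$, and \citet{shi} reach the leading term with
variance-reduced Q-learning. The closest result to ours is that of \citet{li},
which covers every $\eps\in(0,H]$; see also \citep[Chapter 6]{chen} for a recent
account of the area. Up to logarithmic factors, the rate in our
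Theorem~\ref{thm:main} is theirs. We also borrow their two-fold subsampling, which
decouples the time steps, and we prove what we need about it.

\paragraph{Inverse-count bonuses}
Bonuses of order $1/N$ appear in Bayesian exploration \citep{kolter,odonoghue}.
\citet{lee} showed that such a bonus is minimax optimal in online RL if the
estimates are allowed to miss optimism by a small amount, a property they call
quasi-optimism. Our Algorithm~\ref{alg:viqp} is the offline counterpart of their
design. Their analysis uses Freedman's inequality and then controls the resulting
variance terms.

\paragraph{Exponential Bellman equations}
Multiplicative recursions for exponentiated values are classical in
risk-sensitive control \citep{howard}. They have been used to learn risk-sensitive
objectives online \citep{fei} and offline \citep{zhangrisk}. \citet{odonoghue}
applies an exponential utility to posterior uncertainty. \citet{liu} uses
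exponential moments along paths in KL-regularized offline RL, together with
Bernstein penalties. Leaving a Chernoff bound in its log-moment form is familiar
from statistical learning theory \citep{zhanginfo}. Our contribution is the
observation that, for an inverse-count penalty, this form of the bound is already
an exponential Bellman inequality, and that it can replace the entire variance
analysis of the risk-neutral problem.

\section{Preliminaries}

\paragraph{Markov decision processes}
The model is that of \citep{xie}. There are $S$ states, $A$ actions, $H$ steps
and a fixed initial state $s_1$. Step $h\in[H]$ has a transition kernel
$\P_h(\cdot|s,a)$ and a deterministic reward $r_h(s,a)\in[0,1]$, both unknown.
Each episode ends in a dummy state $s_{H+1}$, where all value functions vanish.

\paragraph{Policies, values, backups}
Let $\E_\pi$ be the expectation over an episode played by $\pi$, and let
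$d^\pi_h$ denote the law of $s_h$ or of $(s_h,a_h)$. The return from step $h$ is
$G_h=\sum_{t=h}^Hr_t(s_t,a_t)\in[0,H]$. Put $V^\pi_h(s)=\E_\pi[G_h|s_h=s]$ and
$V^\star_h=\max_\pi V^\pi_h$. For a function $f$ on states and $\theta\ne0$, the
ordinary and the \emph{entropic} backups are
\[
[\P_hf](s,a)=\sum_{s'}\P_h(s'|s,a)f(s'),\qquad
\Ent^\theta_hf=\frac1\theta\log\P_he^{\theta f}.
\]
Both take values between $\min f$ and $\max f$.

\paragraph{Miscellaneous}
Inside $\E_\pi$, a function indexed by $h$ is evaluated at $s_h$ or $(s_h,a_h)$.
We write $x\vee y=\max\{x,y\}$. The symbols $\lesssim$ and $O(\cdot)$ hide
absolute constants, and $\widetilde O(\cdot)$ also hides logarithms.

\subsection{Offline learning from a reference policy}

The learner is given a set $\D$ of $n$ independent episodes played by $\mu$.

\begin{assumption}[Single-policy concentrability]\label{ass}
Some deterministic optimal policy $\pi_\star$ has
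$d^{\pi_\star}_h(s,a)\le C^\star d^\mu_h(s,a)$ for all $(h,s,a)$.
\end{assumption}

At each step $\pi_\star$ visits at most $S$ state-action pairs, so
\begin{equation}\label{eq:cover}
\E_{\pi_\star}\big[1/d^\mu_h\big]\le SC^\star\qquad\text{for all }h\in[H].
\end{equation}
This is our only use of $C^\star$. As in \citep[Theorem 2]{xie}, the goal is a
policy $\hpi$ and a value estimate $\hV$ with
\begin{equation}\label{eq:goal}
\text{(a)}\ \ \max_{h\in[H]}\sum_sd^{\pi_\star}_h(s)\big(V^\star_h(s)-\hV_h(s)\big)\le\eps,
\qquad
\text{(b)}\ \ V^\star_1(s_1)-V^{\hpi}_1(s_1)\le\eps .
\end{equation}
Call $(\hpi,\hV)$ \emph{pessimistic} if $\hV_h(s)\le V^{\hpi}_h(s)$ for all
$(h,s)$. For a pessimistic pair, (b) follows from the case $h=1$ of (a).

\section{Sharp offline learning via exponential Bellman inequalities}
\label{sec:main}

\paragraph{Algorithm description}
Algorithm~\ref{alg:viqp} uses one half of the data to decide how many transitions
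to read from the other half. It then makes one pass of value iteration, with a
penalty inversely proportional to that number. We take $n$ to be even.

\begin{algorithm}[ht]
\caption{Value Iteration with Quasi-Pessimism (\viqp)}
\label{alg:viqp}
\begin{algorithmic}[1]
\REQUIRE Dataset $\D$, accuracy $\eps\in(0,H]$, failure probability $\delta\in(0,1)$.
\STATE Put $\lambda=\eps/H^2$ and $\ell=\log(4HSA/\delta)$.
\STATE Let $N'_h(s,a)$ and $N_h(s,a)$ count the visits to $(s,a)$ at step $h$ in
the first and in the second half of $\D$. Define the quota
$m_h(s,a)=\lfloor N'_h(s,a)/3-\ell\rfloor\vee0$. Abort if $m_h(s,a)>N_h(s,a)$ for
some $(h,s,a)$.
\STATE Let $\hP_h(\cdot|s,a)$ be the empirical law of the next state over the
first $m_h(s,a)$ of these visits in the second half.
\STATE Put $F_{H+1}=0$. For $h=H,\dots,1$, put $\hQ_h=0$ where $m_h=0$, and
\[
\hQ_h=r_h+\hP_hF_{h+1}-\frac{\ell}{\lambda m_h}\quad\text{where }m_h\ge1 .
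\]
Then put $F_h(s)=\max_a\hQ_h(s,a)\vee0$ and $\hpi_h(s)\in\argmax_a\hQ_h(s,a)$.
\RETURN The policy $\hpi$ and the estimates $\hV_h=F_h-\eps/8$, $h\in[H]$.
\end{algorithmic}
\end{algorithm}

The following guarantee is proved in Appendix~\ref{app:main}, from the three
lemmas of Appendix~\ref{app:tools}.

\begin{theorem}[Sharp offline learning via \viqp]\label{thm:main}
Let Assumption~\ref{ass} hold. With probability at least $1-\delta$,
Algorithm~\ref{alg:viqp} returns a pessimistic pair $(\hpi,\hV)$, and this pair
satisfies (a) and (b) of \eqref{eq:goal} provided that
\[
n\ge220\,H^3SC^\star\log(4HSA/\delta)/\eps^2 .
\]
\end{theorem}

\paragraph{Proof intuition}
Chernoff's bound places an average of $m$ samples between the two entropic backups,
up to an error $\ell/(\lambda m)$. Our penalty equals this error, so
\[
r_h+\Ent^{-\lambda}_hF_{h+1}-\frac{2\ell}{\lambda m_h}
\;\le\;\hQ_h\;\le\;r_h+\Ent^{\lambda}_hF_{h+1}.
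\]
Entropic backups compose exactly: applying them $H$ times along a policy gives
$\pm\lambda^{-1}\log\E_\pi e^{\pm\lambda G_1}$. By Hoeffding's lemma this is within
$\lambda H^2/8$ of the value of the policy, and that cost is paid once for the
whole episode. By \eqref{eq:cover}, the penalties along $\pi_\star$ cost
$O(SC^\star\ell/(\lambda n))$ per step. The total error is therefore of order
$\lambda H^2+HSC^\star\ell/(\lambda n)$, and balancing the two terms produces $H^3$.

\paragraph{Comparison with earlier proofs}
We share two steps with \citet{li}: the subsampling and the coverage bound
\eqref{eq:cover}. In addition, their proof applies Bernstein's inequality,
compares empirical and true variances, separates variances from counts by
Cauchy--Schwarz, bounds the total variance of $\hV$ along $\pi_\star$ in terms of
the unknown error, and solves the resulting self-bounding inequality. None of these
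five steps occurs in the proof of Theorem~\ref{thm:main}. They are replaced by
Chernoff's bound and by Lemma~\ref{lem:compare}, whose proof takes a few lines.
The reference value function and the $H$-fold splitting of \citep{xie} are absent
as well.

\paragraph{Knowledge of parameters}
The algorithm does not use $\mu$ or $C^\star$. It uses $\eps$, but this can be
avoided. Run it on the same data at the accuracies $2^{-j}H$ for
$0\le j\le J=\lceil\log_2n\rceil$, each with failure probability $\delta/(J+1)$.
Return the pointwise maximum of the value estimates, and the policy of the run
with the largest $\hV_1(s_1)$. All runs are pessimistic, so (a) and (b) hold at
every grid accuracy that meets the condition on $n$. That condition forces
$\eps\ge H/\sqrt n$, so the grid is long enough. The cost is a factor $4$ in $n$
and a factor $J+1$ inside the logarithm.

\section{Sharp offline learning with the original algorithm}\label{sec:pevi}

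We now turn to \pevi{} \citep[Algorithm 1]{xie}, which is restated in
Appendix~\ref{app:alg}. Let $\iota=\log(HSA/\delta)$. We set aside the trivial case
$H=S=A=1$, so that $\iota\ge\log2$. As in \citep{xie}, the constant $c$ in the
penalties is a sufficiently large absolute constant.

\begin{theorem}[Sharp offline learning via \pevi]\label{thm:pevi}
Let Assumption~\ref{ass} hold. With probability at least $1-\delta$, the pair
$(\hpi,\hV)$ computed by \pevi{} is pessimistic and
\[
\max_{h\in[H]}\sum_sd^{\pi_\star}_h(s)\big(V^\star_h(s)-\hV_h(s)\big)
\lesssim\sqrt{\frac{H^3SC^\star\iota^2}{n}}+\frac{H^4SC^\star\iota^2}{n}.
\]
Hence $O(H^3SC^\star\iota^2/\eps^2+H^4SC^\star\iota^2/\eps)$ episodes suffice for
(a) and (b) of \eqref{eq:goal}.
\end{theorem}

\paragraph{Comparison with the original theorem}
Theorem~\ref{thm:pevi} contains \citep[Theorem 2]{xie}, and it widens the range
in which \pevi{} is known to be optimal from $\eps\le H^{-2.5}$ to
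$\eps\le H^{-1}$. Its proof, in Appendix~\ref{app:pevi}, has to mention variances
because the algorithm computes them. However, the variance in the main penalty is
cancelled at each state-action pair by the gap between $\P_h$ and
$\Ent^{-\lambda}_h$. Lemma~\ref{lem:compare} then applies, and no total variance
lemma is needed. Here $\lambda$ is a parameter of the analysis only.

\section{Conclusion \& discussions}

The sharp offline rate under single-policy concentrability follows from
Chernoff's bound at each state-action pair and Hoeffding's lemma for the return.
Since the latter sees only the range of the return, our proof gives the worst-case
rate and does not give instance-dependent bounds such as those of \citep{yin}. It
also uses the layered structure of the episodic model to obtain independence. It
would be interesting to find an equally short argument for discounted problems,
where one kernel is reused at every step.

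\begin{thebibliography}{99}\small

\bibitem[Azar et~al.(2013)]{azar}
M.~G. Azar, R.~Munos, and H.~J. Kappen. Minimax PAC bounds on the sample complexity
of reinforcement learning with a generative model. \emph{Machine Learning}, 91, 2013.

\bibitem[Chen et~al.(2026)]{chen}
Y.~Chen, Y.~Chi, J.~Fan, G.~Li, Y.~Wei, and Y.~Yan. Statistical foundations of
reinforcement learning: A non-asymptotic perspective. arXiv:2610.41903, 2026.

\bibitem[Fei et~al.(2021)]{fei}
Y.~Fei, Z.~Yang, Y.~Chen, and Z.~Wang. Exponential Bellman equation and improved
regret bounds for risk-sensitive reinforcement learning. In \emph{NeurIPS}, 2021.

\bibitem[Hoeffding(1963)]{hoeffding}
W.~Hoeffding. Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58, 1963.

\bibitem[Howard and Matheson(1972)]{howard}
R.~A. Howard and J.~E. Matheson. Risk-sensitive Markov decision processes.
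\emph{Management Science}, 18, 1972.

\bibitem[Jin et~al.(2021)]{jin}
Y.~Jin, Z.~Yang, and Z.~Wang. Is pessimism provably efficient for offline RL?
In \emph{ICML}, 2021.

\bibitem[Kolter and Ng(2009)]{kolter}
J.~Z. Kolter and A.~Y. Ng. Near-Bayesian exploration in polynomial time.
In \emph{ICML}, 2009.

\bibitem[Lattimore and Szepesv\'ari(2020)]{lattimore}
T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University
Press, 2020.

\bibitem[Lee and Oh(2025)]{lee}
H.~Lee and M.~Oh. Minimax optimal reinforcement learning with quasi-optimism.
In \emph{ICLR}, 2025. arXiv:2503.00810.

\bibitem[Li et~al.(2024)]{li}
G.~Li, L.~Shi, Y.~Chen, Y.~Chi, and Y.~Wei. Settling the sample complexity of
model-based offline reinforcement learning. \emph{Annals of Statistics}, 52, 2024.
arXiv:2204.05275.

\bibitem[Liu(2026)]{liu}
A.~Liu. Offline KL-regularized reinforcement learning with stochastic transitions.
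arXiv:2611.17603, 2026.

\bibitem[Maurer and Pontil(2009)]{maurer}
A.~Maurer and M.~Pontil. Empirical Bernstein bounds and sample variance
penalization. In \emph{COLT}, 2009.

\bibitem[O'Donoghue(2021)]{odonoghue}
B.~O'Donoghue. Variational Bayesian reinforcement learning with regret bounds.
In \emph{NeurIPS}, 2021. arXiv:1807.09647.

\bibitem[Rashidinejad et~al.(2021)]{rashidinejad}
P.~Rashidinejad, B.~Zhu, C.~Ma, J.~Jiao, and S.~Russell. Bridging offline
reinforcement learning and imitation learning: A tale of pessimism.
In \emph{NeurIPS}, 2021.

\bibitem[Shi et~al.(2022)]{shi}
L.~Shi, G.~Li, Y.~Wei, Y.~Chen, and Y.~Chi. Pessimistic Q-learning for offline
reinforcement learning: Towards optimal sample complexity. In \emph{ICML}, 2022.

\bibitem[Xie et~al.(2021)]{xie}
T.~Xie, N.~Jiang, H.~Wang, C.~Xiong, and Y.~Bai. Policy finetuning: Bridging
sample-efficient offline and online reinforcement learning. In \emph{NeurIPS}, 2021.

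\bibitem[Yin and Wang(2021)]{yin}
M.~Yin and Y.-X. Wang. Towards instance-optimal offline reinforcement learning
with pessimism. In \emph{NeurIPS}, 2021. arXiv:2110.08695.

\bibitem[Zhang et~al.(2024)]{zhangrisk}
D.~Zhang, B.~Lyu, S.~Qiu, M.~Kolar, and T.~Zhang. Pessimism meets risk:
Risk-sensitive offline reinforcement learning. arXiv:2407.07631, 2024.

\bibitem[Zhang(2006)]{zhanginfo}
T.~Zhang. Information-theoretic upper and lower bounds for statistical estimation.
\emph{IEEE Transactions on Information Theory}, 52, 2006.

\bibitem[Zhang et~al.(2020)]{zhangadv}
Z.~Zhang, Y.~Zhou, and X.~Ji. Almost optimal model-free reinforcement learning via
reference-advantage decomposition. In \emph{NeurIPS}, 2020.

\end{thebibliography}

\appendix

\section{Technical tools}\label{app:tools}

\begin{lemma}[Chernoff's bound]\label{lem:chernoff}
Let $X_1,\dots,X_k$ be bounded and i.i.d., and let $\ell>0$. With probability at
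least $1-e^{-\ell}$, we have $\sum_iX_i\le k\log\E e^{X_1}+\ell$.
\end{lemma}
\begin{proof}
Apply Markov's inequality to $\exp(\sum_iX_i)$.
\end{proof}

\begin{lemma}[Hoeffding's lemma \citep{hoeffding}]\label{lem:hoeffding}
If $G\in[0,H]$, then $\log\E e^{\theta G}\le\theta\,\E G+\theta^2H^2/8$ for every
real $\theta$.
\end{lemma}

The next lemma is a deterministic statement about the true model. It may
therefore be applied to a policy and to functions that depend on the data.

\begin{lemma}[Exponential comparison]\label{lem:compare}
Let $\pi$ be a deterministic policy and $0<\lambda\le1/H$. Let $f_1,\dots,f_H\ge0$
be functions on states, and let $f_{H+1}=0$.
\begin{enumerate}[label=(\roman*),leftmargin=2pc]
\item If $f_h(s)\le[r_h+\Ent^\lambda_hf_{h+1}](s,\pi_h(s))$ for all $(h,s)$, then
$f_h\le V^\pi_h+\lambda H^2/8$ for all $h$.
\item If $f_h(s)\ge[r_h+\Ent^{-\lambda}_hf_{h+1}-u_h](s,\pi_h(s))$ for all
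$(h,s)$, where $u_h\ge0$, then for all $h$,
\[
\E_\pi[V^\pi_h-f_h]\le\frac{\lambda H^2}{8}+e\sum_{t=1}^H\E_\pi[u_t].
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Throughout, state-action functions are evaluated at the action chosen by $\pi$.

(i) The hypothesis reads
$e^{\lambda f_h}\le e^{\lambda r_h}\P_he^{\lambda f_{h+1}}$. Iterating it gives
$e^{\lambda f_h(s)}\le\E_\pi[e^{\lambda G_h}|s_h=s]$. Take logarithms and apply
Lemma~\ref{lem:hoeffding}.

(ii) Let $Z_h=e^{-\lambda f_h}\in(0,1]$. By $e^{-y}\ge1-y$ and the hypothesis,
\[
Z_h-\lambda u_h\le Z_he^{-\lambda u_h}\le e^{-\lambda r_h}\P_hZ_{h+1}.
\]
Iterating, and using $e^{-\lambda r_t}\le1$ on the terms that contain $u$, we get
\[
Z_h(s)\le x+\lambda U,\qquad\text{where}\quad
x=\E_\pi[e^{-\lambda G_h}|s_h=s],\quad
U=\E_\pi\Big[\sum_{t\ge h}u_t\,\Big|\,s_h=s\Big].
\]
Since $x\ge e^{-\lambda H}\ge1/e$, Lemma~\ref{lem:hoeffding} yields
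\[
-\lambda f_h(s)\le\log x+\lambda U/x
\le-\lambda V^\pi_h(s)+\lambda^2H^2/8+e\lambda U.
\]
Divide by $\lambda$ and average over $s\sim d^\pi_h$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{A concentration lemma}

\begin{lemma}[Concentration for \viqp]\label{lem:conc}
With probability at least $1-\delta$, the following hold at every $(h,s,a)$:
\begin{gather}
nd^\mu_h/12-3\ell\le m_h\le N_h,\label{eq:counts}\\
r_h+\Ent^{-\lambda}_hF_{h+1}-\frac{2\ell}{\lambda m_h}
\le\hQ_h\le r_h+\Ent^\lambda_hF_{h+1}\qquad\text{if }m_h\ge1.\label{eq:sandwich}
\end{gather}
In particular, the algorithm does not abort.
\end{lemma}
\begin{proof}
We apply Lemma~\ref{lem:chernoff} four times for each $(h,s,a)$, so the total
failure probability is at most $4HSAe^{-\ell}=\delta$.

Let $p=d^\mu_h(s,a)$. For $i\le n/2$, let $\xi'_i$ and $\xi_i$ indicate that the
$i$-th episode of the first and of the second half visits $(s,a)$ at step $h$.
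These are independent Bernoulli$(p)$ variables. As $1-e^{-1}\ge1/2\ge e^{1/3}-1$,
we have $\E e^{-\xi_i}\le e^{-p/2}$ and $\E e^{\xi_i/3}\le e^{p/2}$. The choices
$X_i=\xi'_i/3-\xi_i$ and $X_i=-\xi'_i$ give
\[
N'_h/3-\ell\le N_h\qquad\text{and}\qquad N'_h\ge np/4-\ell .
\]
The first inequality gives $m_h\le N_h$. The second, with $\ell\ge1$, gives
$m_h\ge N'_h/3-\ell-1\ge np/12-3\ell$.

For \eqref{eq:sandwich}, we generate the second half of the data from lists drawn
in advance (compare \citep[Section 4.6]{lattimore}). For each $(h,s,a)$ draw an
infinite i.i.d.\ list of states from $\P_h(\cdot|s,a)$, independently of the other
lists and of the first half. Let the $j$-th visit to $(h,s,a)$ move to the $j$-th
entry of its list. The data so generated have the correct law. Consider the run
that never aborts and always reads the first $m_h(s,a)$ entries of each list. It
coincides with Algorithm~\ref{alg:viqp} when \eqref{eq:counts} holds everywhere,
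so it suffices to prove \eqref{eq:sandwich} for this run.

Condition on the first half and on the lists of the steps after $h$. This fixes
$m_h$ and $F_{h+1}$, while the list $y_1,y_2,\dots$ of $(h,s,a)$ remains i.i.d.
The choices $X_j=\pm\lambda F_{h+1}(y_j)$, $j\le m_h$, give
\[
\Ent^{-\lambda}_hF_{h+1}-\frac{\ell}{\lambda m_h}\le\hP_hF_{h+1}
\le\Ent^{\lambda}_hF_{h+1}+\frac{\ell}{\lambda m_h}.
\]
Adding $r_h-\ell/(\lambda m_h)$ gives \eqref{eq:sandwich}.
\end{proof}

\subsection{Proof of the main theorem}

We work on the event of Lemma~\ref{lem:conc}. By construction
$0\le F_h\le H-h+1$, $\lambda\le1/H$ and $\lambda H^2=\eps$.

\paragraph{Comparison along $\hpi$}
The value $F_h(s)$ is either $0$, or equal to $\hQ_h(s,\hpi_h(s))$ at a pair with
$m_h\ge1$. In both cases it is at most
$[r_h+\Ent^\lambda_hF_{h+1}](s,\hpi_h(s))$, by nonnegativity or by
\eqref{eq:sandwich}. Lemma~\ref{lem:compare}(i) gives
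$\hV_h=F_h-\eps/8\le V^{\hpi}_h$, so the output is pessimistic.

\paragraph{Comparison along $\pi_\star$}
For every action $a$ we have $F_h(s)\ge\hQ_h(s,a)\vee0$. Also
$r_h+\Ent^{-\lambda}_hF_{h+1}\le H\le1/\lambda$. Together with
\eqref{eq:sandwich}, these show that $F$ satisfies the hypothesis of
Lemma~\ref{lem:compare}(ii) with
\[
u_h=\frac1\lambda\min\Big\{1,\frac{2\ell}{m_h}\Big\}
\le\frac{5\ell}{\lambda(m_h+3\ell)}\le\frac{60\,\ell}{\lambda nd^\mu_h}.
\]
Here $1/0=\infty$. The first inequality is checked separately for $m_h\le2\ell$
and $m_h\ge2\ell$, and the second is \eqref{eq:counts}. The lemma and
\eqref{eq:cover} now give, for every $h$,
\[
\E_{\pi_\star}[V^\star_h-\hV_h]
\le\frac\eps8+\frac{\lambda H^2}{8}+\frac{60e\,HSC^\star\ell}{\lambda n}
=\frac\eps4+\frac{60e\,H^3SC^\star\ell}{\eps n}.
\]
Since $60e<165$, this is at most $\eps$ when $n\ge220H^3SC^\star\ell/\eps^2$. This
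proves (a), and (b) follows from pessimism. \qed

\section{Proof of Theorem~\ref{thm:pevi}}\label{app:pevi}

\subsection{Algorithm}\label{app:alg}

\pevi{} partitions $\D$ at random into a fold $\D_0$ of $n/3$ episodes and folds
$\D_{h,\rf}$, $\D_{h,1}$ ($h\in[H]$) of $n/(3H)$ episodes each. As in \citep{xie},
these sizes are taken to be integers. Write $\D_{h,0}=\D_0$. For
$j\in\{\rf,0,1\}$, step $h$ of $\D_{h,j}$ provides at each $(s,a)$ a count
$N_{h,j}$, a reward $\widehat r_{h,j}$, an empirical kernel $\hP_{h,j}$, and the
standard deviation $\hsig_{h,j}(f)$ of a function $f$ under that kernel. All of
them are zero at unvisited pairs. Put $\alpha_{h,j}=\iota/(N_{h,j}\vee1)$.

The reference value is computed backwards from $\hV^\rf_{H+1}=0$:
\[
b^\rf_h=cH\sqrt{\alpha_{h,\rf}},\qquad
\hQ^\rf_h=\widehat r_{h,\rf}+\hP_{h,\rf}\hV^\rf_{h+1}-b^\rf_h,\qquad
\hV^\rf_h(s)=\max_a\hQ^\rf_h(s,a)\vee0 .
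\]
The final estimate is computed backwards from $\hV_{H+1}=0$. With
$g_h=\hV_h-\hV^\rf_h$,
\begin{align*}
b_h&=c\Big(\hsig_{h,0}(\hV^\rf_{h+1})\sqrt{\alpha_{h,0}}+H\alpha_{h,0}\Big)
+c\Big(\hsig_{h,1}(g_{h+1})\sqrt{\alpha_{h,1}}+H\alpha_{h,1}\Big),\\
\hQ_h&=\widehat r_{h,0}+\hP_{h,0}\hV^\rf_{h+1}+\hP_{h,1}g_{h+1}-b_h,
\end{align*}
and then $\hV_h(s)=\max_a\hQ_h(s,a)\vee0$ and $\hpi_h(s)\in\argmax_a\hQ_h(s,a)$.

\subsection{Some lemmas}

Let $\sigma_h(f)(s,a)$ be the standard deviation of $f$ under $\P_h(\cdot|s,a)$.

\begin{lemma}[Entropic gap]\label{lem:gap}
If $0\le f\le H$ and $0<\lambda\le1/H$, then
$\P_hf\ge\Ent^{-\lambda}_hf+\lambda\sigma_h(f)^2/6$.
\end{lemma}
\begin{proof}
For $s'\sim\P_h(\cdot|s,a)$, the variable $Y=\lambda(\P_hf-f(s'))$ is centered and
lies in $[-1,1]$. We have $e^y\ge1+y+y^2/3$ on $[-1,1]$ and $\log(1+x)\ge x/2$ on
$[0,1]$. Hence $\lambda(\P_hf-\Ent^{-\lambda}_hf)=\log\E e^Y\ge\E Y^2/6$.
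\end{proof}

The next statement collects Hoeffding's inequality \citep{hoeffding} and
Theorems 4 and 10 of \citet{maurer}, after rescaling and a union bound. The case
$k=1$ is trivial.

\begin{lemma}[Empirical mean and standard deviation]\label{lem:mp}
Let $X_1,\dots,X_k\in[-H,H]$ be i.i.d.\ with standard deviation $\sigma$. Let
$\bar X$ and $\hsig$ be the mean and standard deviation of their empirical law.
For $\tau\ge1$, with probability at least $1-e^{-\tau}$,
\[
|\bar X-\E X_1|\lesssim\min\big\{H\sqrt{\tau/k},\ \hsig\sqrt{\tau/k}+H\tau/k\big\}
\qquad\text{and}\qquad\hsig\lesssim\sigma+H\sqrt{\tau/k}.
\]
\end{lemma}

\begin{lemma}[Concentration for \pevi]\label{lem:conc2}
Let $w_h=\iota^2/(nd^\mu_h)$. With probability at least $1-\delta$, at every
$(h,s,a)$,
\begin{equation}\label{eq:valid}
0\le r_h+\P_h\hV^\rf_{h+1}-\hQ^\rf_h\le2b^\rf_h,\qquad
0\le r_h+\P_h\hV_{h+1}-\hQ_h\le2b_h,
\end{equation}
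and wherever $d^\mu_h>0$,
\begin{equation}\label{eq:size}
b^\rf_h\lesssim\sqrt{H^3w_h},\qquad
b_h\lesssim\sigma_h(\hV_{h+1})\sqrt{w_h}+\sigma_h(g_{h+1})\sqrt{Hw_h}+H^2w_h .
\end{equation}
\end{lemma}
\begin{proof}
Let $\tau=\log(6HSA/\delta)\le4\iota$. We use two events of failure probability
$e^{-\tau}$ for each $(h,s,a)$ and each $j\in\{\rf,0,1\}$.

The function $\hV^\rf_{h+1}$ always lies in $[0,H-h]$, and it is computed without
$\D_{h,\rf}$ and $\D_0$. The function $g_{h+1}$ is computed without $\D_{h,1}$. Fix
$j$, and condition on the other folds and on which episodes of $\D_{h,j}$ visit
$(h,s,a)$. The next states of these episodes are i.i.d.\ from $\P_h(\cdot|s,a)$.
Apply Lemma~\ref{lem:mp} to $\hV^\rf_{h+1}$ if $j\in\{\rf,0\}$, and to $g_{h+1}$
clipped to $[-H,H]$ if $j=1$. For large $c$, each estimation error is then at most
the corresponding penalty term. This also holds at unvisited pairs, where the
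error, including that of the reward, is at most $H$.

We obtain \eqref{eq:valid} by backward induction. If $\hV_{h+1}\le H-h$, then the
clipping has no effect, so \eqref{eq:valid} holds at step $h$. This in turn gives
$\hV_h\le H-h+1$.

As in the proof of Lemma~\ref{lem:conc}, a fold of $k$ episodes has
$N_{h,j}\ge kd^\mu_h/2-\tau$ with probability at least $1-e^{-\tau}$. Then
$kd^\mu_h\lesssim\iota(N_{h,j}\vee1)$, so $\alpha_{h,0}\lesssim w_h$ and
$\alpha_{h,\rf},\alpha_{h,1}\lesssim Hw_h$. Lemma~\ref{lem:mp} also gave
$\hsig_{h,j}\lesssim\sigma_h+H\sqrt{\alpha_{h,j}}$ for the two functions in $b_h$.
Substituting these bounds into the penalties, and using
$\sigma_h(\hV^\rf_{h+1})\le\sigma_h(\hV_{h+1})+\sigma_h(g_{h+1})$, proves
\eqref{eq:size}.
\end{proof}

\subsection{Proof of the theorem}

We work on the event of Lemma~\ref{lem:conc2}. By \eqref{eq:valid} and
nonnegativity, $\hV_h(s)\le[r_h+\P_h\hV_{h+1}](s,\hpi_h(s))$. Backward induction
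gives $\hV_h\le V^{\hpi}_h\le V^\star_h$, so the output is pessimistic. In the same
way, $\hV^\rf_h\le V^\star_h$. Define
\[
\Delta_h=V^\star_h-\hV_h,\qquad\Gamma_h=V^\star_h-\hV^\rf_h,\qquad
D=\max_h\E_{\pi_\star}[\Delta_h],\qquad\kappa=SC^\star\iota^2/n .
\]
Then $\Delta_h,\Gamma_h\in[0,H]$, and $\E_{\pi_\star}[w_h]\le\kappa$ by
\eqref{eq:cover}. We must show that $D\lesssim\sqrt{H^3\kappa}+H^4\kappa$.

\paragraph{The advantage is small in mean square}
Along $\pi_\star$, \eqref{eq:valid} gives $\Gamma_h\le\P_h\Gamma_{h+1}+2b^\rf_h$.
Hence $\Gamma_h(s)\le2\,\E_{\pi_\star}[\sum_{t\ge h}b^\rf_t\,|\,s_h=s]$. By
Jensen's inequality and \eqref{eq:size},
\[
\E_{\pi_\star}[\Gamma_h^2]\le4H\sum_{t=1}^H\E_{\pi_\star}[(b^\rf_t)^2]
\lesssim H^5\kappa .
\]
Since $g_h=\Gamma_h-\Delta_h$, we have $g_h^2\le\Gamma_h^2+H\Delta_h$, and
so\footnote{This estimate replaces the treatment of term (II.a) in Appendix C.2 of
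the arXiv version of \citep{xie}. As written there, the Cauchy--Schwarz step omits
a square root, and the inequality $g_h^2\le\Gamma_h^2$ is deduced from
$\hV_h\le V^\star_h$, although the algorithm does not enforce $\hV_h\ge\hV^\rf_h$.
We use neither step.}
\begin{equation}\label{eq:adv}
\E_{\pi_\star}[\sigma_h(g_{h+1})^2]\le\E_{\pi_\star}[g_{h+1}^2]
\lesssim H^5\kappa+HD .
\end{equation}

\paragraph{Comparison along $\pi_\star$}
Take $\lambda=\min\{1/H,\sqrt{\kappa/H}\}$. By \eqref{eq:valid} and
Lemma~\ref{lem:gap}, $\hV$ satisfies the hypothesis of
Lemma~\ref{lem:compare}(ii) with
\[
u_h=\Big(2b_h-\frac\lambda6\sigma_h(\hV_{h+1})^2\Big)\vee0
\;\lesssim\;\frac{w_h}{\lambda}+\sigma_h(g_{h+1})\sqrt{Hw_h}+H^2w_h .
\]
The last bound holds wherever $d^\mu_h>0$, by \eqref{eq:size} and
$xy-\lambda x^2/6\le3y^2/(2\lambda)$. Apply the lemma, and bound the middle term
by Cauchy--Schwarz and \eqref{eq:adv}:
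\[
D\lesssim\lambda H^2+\frac{H\kappa}{\lambda}
+H\sqrt{H\kappa\,(H^5\kappa+HD)}+H^3\kappa
\lesssim\sqrt{H^3\kappa}+H^4\kappa+\sqrt{H^4\kappa D}.
\]
Finally, $C\sqrt{H^4\kappa D}\le D/2+C^2H^4\kappa/2$ for any constant $C$. Hence
$D\lesssim\sqrt{H^3\kappa}+H^4\kappa$. This gives (a) for the stated number of
episodes, and (b) follows from pessimism. \qed

\end{document}
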